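# The price of memoryless concretization: tight bounds on abstraction size for Muller and generalized reachability specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In abstraction-based control, the simulation relation determines the interface between the abstract controller and the plant. The memoryless concretization relation removes all memory from this interface, but on a given set of cells it may make the abstract problem infeasible. We determine how many abstract states are needed to restore feasibility when the cells can be redesigned freely. Fix a Muller or generalized reachability specification whose games require memory $m\ge2$. If an alternating simulation abstraction with $n$ states solves the control problem, then an abstraction with $O(n^{\lceil m/k\rceil})$ states solves it through an interface with $k$ memory states. For some non-deterministic plants this order is necessary, even if the abstract controller has unbounded memory. The separation also occurs for a stable linear system with bounded disturbances. In dimension $d$, one instance is solved by a deterministic abstraction with $35d$ states, while every memoryless concretization or feedback refinement abstraction that solves it has at least $2^d$ states.

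*Key words:* abstraction; simulation relations; interface memory; lower bounds.

## 1 Introduction

Abstraction-based control proceeds in three steps. A concrete system $\mathcal S_1$ is replaced by a finite system $\mathcal S_2$, a controller is synthesized for $\mathcal S_2$, and this controller is concretized for $\mathcal S_1$. The last step is justified by an *alternating simulation relation* (ASR) (Alur et al., 1998; Tabuada, 2009).

When cells overlap, the concretized controller must remember its previous abstract move to decide which cell represents the current state. The *feedback refinement relation* (FRR) of Reissig et al. (2017) avoids this. So does the more permissive *memoryless concretization relation* (MCR) of Calbert, Mattenet, Girard and Jungers (2024), who also show that an ASR abstraction can be turned into an MCR abstraction by adding transitions.

Calbert, Girard and Jungers (2024) organize these relations by the *interface* that each places between the plant and the abstract controller. The interfaces of MCR and FRR have no delay block, whereas those of ASR and of the predictive and feedforward relations have one. On a common grid, they observe that the additional transitions of MCR can make the abstract problem infeasible. A designer, however, is free to choose other cells. This leads to the following question.

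> *How much larger must an abstraction be if its interface is allowed less memory?*

Our main result (Corollary 1) answers it for Muller and generalized reachability specifications. Let $m\ge2$ be the memory needed to win games with the specification. In the worst case over plants, replacing an $n$-state ASR abstraction by one whose interface has $k$ memory states requires
$$\Theta\big(n^{\lceil m/k\rceil}\big)$$
abstract states. For MCR, the memory of the specification thus becomes the exponent of the abstraction size. The lower bound allows arbitrary cells, arbitrary feedback within cells and arbitrary memory in the abstract controller. It uses plants with disturbances, and Theorem 4 obtains the same exponent on a stable linear one.

Earlier results do not quantify this dependence. Delimpaltadakis and Gleizer (2025) bound from below the size needed to approximate an autonomous system, but their bounds are the same for covers and partitions. Covers are known to improve on partitions in the minimization of incompletely specified machines and filters (Paull and Unger, 1959; Zhang and Shell, 2020). To our knowledge, ours are the first matching bounds on the size gap between these simulation relations for a fixed specification.

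We build on two existing ideas. For reachability, Girard (2013) obtains a static controller by selecting a related abstract state of least entry time. Our upper bound makes one such selection for each state of an automaton of Casares et al. (2022). Our worst-case plants adapt the games used to prove memory lower bounds by Dziembowski et al. (1997) and Fijalkow and Horn (2010). The new ingredients are a system of competing counters, which turns memory into an exponent, and a separation argument that applies to every interface.

**Notation:** We write $[a;b]=[a,b]\cap\mathbb Z$. A relation $R$ is identified with the set-valued maps $R(\cdot)$ and $R^{-1}(\cdot)$. The set of infinite sequences over $A$ is $A^\omega$. Throughout, $r=\lceil m/k\rceil$.

## 2 Control framework

We use the simple systems of Calbert, Girard and Jungers (2024), with initial states and labels made explicit.

**Definition 1.** A *system* is a triple $\mathcal S=(\mathcal X,\mathcal U,F)$ with $F:\mathcal X\times\mathcal U\to2^{\mathcal X}$. The inputs *available* at $x$ form the set $\mathcal U_{\mathcal S}(x)=\{u\mid F(x,u)\neq\varnothing\}$. A *successor* of $x$ is an element of some $F(x,u)$. △

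Let $C$ be a finite set of propositions and let $\Gamma=2^C$.

**Definition 2.** A *specification* is a set $W\subseteq\Gamma^\omega$. A *control problem* consists of $W$, a system $\mathcal S_1$, a set of initial states $\mathcal X_0\subseteq\mathcal X_1$ and a labeling $\lambda:\mathcal X_1\to\Gamma$. A sequence in $\mathcal X_1^\omega$, which need not be a trajectory, *satisfies* $W$ if its sequence of labels belongs to $W$. △

We study two classes of specifications.

**Definition 3.** A *Muller specification* declares each subset of $C$, including $\varnothing$, accepting or rejecting. A word belongs to $W$ if the set $\mathrm{Inf}$ of propositions occurring infinitely often in it is accepting.

The *children* of $A\subseteq C$ are the maximal subsets of $A$ whose status is opposite to that of $A$. Set $m(A)=1$ if $A$ has no child. Otherwise, $m(A)$ is the sum of the values of its children if $A$ is accepting, and their maximum if $A$ is rejecting. The *memory* of $W$ is $m=m(C)$. △

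**Definition 4.** The *generalized reachability specification* on $p=|C|$ propositions requires each proposition to occur at least once. Its *memory* is $m=2^p-1$. △

In both cases, $m$ is the worst-case number of memory states needed to win a game with objective $W$ (Dziembowski et al., 1997; Fijalkow and Horn, 2010).

A *Rabin condition* is a finite list of pairs of sets of transitions. A run satisfies it if, for some pair, it uses the first set infinitely often and the second finitely often. A non-deterministic automaton is *good-for-games* if it has a *resolver*, that is, a rule that builds a run letter by letter and produces an accepting run on every word of the language. An *accepting sink* is a state that only loops, does so on every letter, and accepts every continuation.

**Theorem 1.**

1. (Casares et al., 2022, Propositions 4 and 11.) *A Muller specification of memory $m$ is recognized by a good-for-games Rabin automaton with $m$ states.*
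2. (Klarlund, 1994; Zielonka, 1998.) *In a finite two-player game, a player with a Rabin objective has a positional strategy that wins from all her winning positions.*

Casares et al. run the recursion of Definition 3 on sets of letters. Replacing each $A\subseteq C$ by $2^A\subseteq\Gamma$ identifies the two recursions.

## 3 Characterization of the cost of interface memory

### 3.1 Abstraction-based control

**Definition 5.** An *ASR abstraction* of $\mathcal S_1$ is a system $\mathcal S_2$ with finitely many states, together with a relation $R\subseteq\mathcal X_1\times\mathcal X_2$, such that
$$\forall(x_1,x_2)\in R\ \ \forall u_2\in\mathcal U_{\mathcal S_2}(x_2)\ \ \exists u_1\in\mathcal U_{\mathcal S_1}(x_1):\quad F_1(x_1,u_1)\subseteq R^{-1}(F_2(x_2,u_2)).\tag{1}$$
Its *size* is $|\mathcal X_2|$, and the sets $R^{-1}(x_2)$ are its *cells*. △

**Definition 6.** An abstract controller chooses an input as a function of the entire history of abstract states. A state $q(0)$ is *winning* if some controller started there always chooses available inputs and has the following property. For every resulting run $q$, every sequence $x$ with $(x(t),q(t))\in R$ for all $t$ satisfies $W$.

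The abstraction *solves* the control problem if every state of $\mathcal X_0$ is related to a winning state. △

This is the usual requirement $R^{-1}(\Sigma_2)\subseteq\Sigma_1$ between abstract and concrete specifications. A cell may contain states with different labels.

### 3.2 Key relations

An *MCR abstraction* is defined by strengthening the inclusion in (1) to
$$\varnothing\ne R(x_1^+)\subseteq F_2(x_2,u_2)\qquad\text{for all }x_1^+\in F_1(x_1,u_1).$$
Non-emptiness is automatic when the cells cover $\mathcal X_1$. An *FRR abstraction* also requires $u_1=u_2$. An ASR with a deterministic $\mathcal S_2$ is a *feedforward abstraction relation* (FAR) (Calbert, Girard and Jungers, 2024, Proposition 1).

To interpolate between these architectures, we count the values that the delay block can hold.

**Definition 7.** A *$k$-state interface* consists of partial maps $\pi_1,\dots,\pi_k$ from $\mathcal X_1$ to $\mathcal X_2$ with the following property. Whenever $\pi_i(x_1)=x_2$ and $u_2\in\mathcal U_{\mathcal S_2}(x_2)$, there exist $u_1\in\mathcal U_{\mathcal S_1}(x_1)$ and $i^+\in[1;k]$ such that
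$$\pi_{i^+}(x_1^+)\text{ is defined and lies in }F_2(x_2,u_2)\qquad\text{for all }x_1^+\in F_1(x_1,u_1).\tag{2}$$
The associated relation $R$ is the union of the graphs of the $\pi_i$. It satisfies (1). △

The interface stores $i$ and quantizes the state with $\pi_i$. It then computes $u_1$ and $i^+$ from $i$, $u_2$ and the exact concrete state.

The predictive and feedforward interfaces are of this form, with the next abstract state as the stored value. So is the ASR interface, which after initialization stores $F_2(x_2,u_2)$ and selects an element of $F_2(x_2,u_2)\cap R(x_1^+)$. The case $k=1$ corresponds to MCR.

**Proposition 1.** *A control problem is solved by an MCR abstraction of size $n$ if and only if it is solved by an abstraction of size $n$ with a one-state interface.*

**Proof.** For $k=1$, the graph of $\pi_1$ is an MCR. Conversely, given an MCR, select $\pi_1(x)\in R(x)$ whenever $R(x)\neq\varnothing$, taking a winning state if $x\in\mathcal X_0$. Then (2) holds, and winning states remain winning because the relation has only shrunk. ∎

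### 3.3 Main results

**Definition 8.** Fix $W$. The *price* $\Phi_k(n)$ is the least number $s$ with the following property. Every control problem with specification $W$ that is solved by an ASR abstraction of size at most $n$ is also solved by an abstraction of size at most $s$ with a $k$-state interface. △

The upper bound holds for every $\omega$-regular specification.

**Theorem 2.** *Let $W$ be recognized by a good-for-games Rabin automaton with $m\geq1$ states, not counting one accepting sink if present. Then, for all $k,n\ge1$,*
$$\Phi_k(n)\le 2k\,|\Gamma|\,(n+1)^{r}.$$

**Proof.** See Appendix A. ∎

The next theorem shows that the exponent cannot be lowered for any specification in our two classes with $m\ge2$.

**Theorem 3.** *Let $W$ be a Muller or generalized reachability specification of memory $m\ge2$. Then, for all $k\ge1$ and $n\ge4m$,*
$$\Phi_k(n)\ \ge\ \frac{1}{k\binom mr}\left(\Big\lfloor\frac n{2m}\Big\rfloor-1\right)^{r}.$$
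*For each $n$, one finite non-deterministic plant with $m$ inputs and a single initial state gives this bound for all $k$.*

**Proof.** See Section 5.2. ∎

**Corollary 1.** *For fixed $k$ and a fixed Muller or generalized reachability specification of memory $m\ge2$, we have $\Phi_k(n)=\Theta(n^{\lceil m/k\rceil})$. In particular, the price of MCR is $\Theta(n^m)$.*

**Proof.** Combine Theorems 2 and 3. For Muller specifications, the automaton is given by Theorem 1. For generalized reachability, use the deterministic automaton that records the propositions seen so far, in which $C$ is an accepting sink. ∎

Finally, the same exponent occurs in a linear model. Let $d\ge2$ and $0<\tau\le1/8$, and consider on $\mathcal X_1=[0,3]^d$ the system
$$x^+=(1-\tau)x+\tau(u+w),\qquad u\ge0,\quad\sum_{i=1}^d u_i\le1,\qquad w\in[0,2]^d,\tag{3}$$
with input $u$, disturbance $w$ and $\mathcal X_0=\{0\}$. The specification asks that, for every $j$, the inequality $x_j>7/8$ hold infinitely often. One may think of $d$ rooms that share a heater and receive unknown additional heat.

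**Theorem 4.** *For this control problem, the following hold.*

1. *It is solved by a FAR abstraction of size $d\,(\lceil\tau^{-1}\ln8\rceil+1)$.*
2. *Every abstraction with a $k$-state interface that solves it has size at least*
$$\frac1{k\binom dr}\left(\Big\lfloor\frac1{16\tau}\Big\rfloor+1\right)^{r},\qquad r=\lceil d/k\rceil.$$
3. *For fixed $d$ and $k$, the least such size is $\Theta(\tau^{-\lceil d/k\rceil})$ as $\tau\to0$.*

**Proof.** See Section 5.3. ∎

## 4 Properties

### 4.1 Dependence on the specification

The table lists the price of MCR for common specifications, with $p\ge2$.

| Specification | $m$ | Price of MCR |
|---|---|---|
| Rabin, including Büchi and parity | $1$ | $O(n)$ |
| Visit each of $p$ regions infinitely often | $p$ | $\Theta(n^{p})$ |
| Visit each of $p$ regions at least once | $2^p-1$ | $\Theta(n^{2^p-1})$ |
| $p$ strong fairness (Streett) pairs | $p!$ | $\Theta(n^{p!})$ |

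For Rabin specifications, the rejecting sets are closed under union, so an accepting set has at most one child. For $p$ Streett pairs, $C$ has $p$ children. Each of them has a single child, which carries the condition with $p-1$ pairs.

### 4.2 Interface memory versus abstraction size

With $b$ bits in the delay block, the exponent is $\lceil m/2^b\rceil$. Each bit therefore halves it, up to rounding. With $\lceil\log_2m\rceil$ bits, the size of any ASR abstraction is matched up to a factor that depends only on the specification.

Memory in the abstract controller cannot replace these bits, since Definition 6 already allows it to be unbounded. The saving comes from letting the quantizer depend on the memory.

In Theorem 4, the value $\tau=1/16$ gives $35d$ states for FAR and at least $2^d$ for MCR. For $d=10$ and $\tau=1/160$, the sizes are $3340$ and at least $11^{10}$. The states that our proof forces apart all carry the same label, so the gap is not caused by the number of labels.

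### 4.3 Scope of the lower bounds

Every FRR is an MCR, and an ASR whose cells are disjoint is also an MCR. The bounds for $k=1$ therefore apply to FRR abstractions and to all partitions, however they are adapted to the problem.

The bounds concern the abstraction that certifies the specification. The concrete controller may be simple, and for (3) a periodic input suffices. Abstractions with multi-step transitions, or with additional progress information (Nilsson et al., 2017), fall outside Definitions 5 and 6.

## 5 Construction

We first give a criterion that forces a quantizer to separate states. We then apply it to two families of plants.

### 5.1 Traps

**Definition 9.** A set $B\subseteq\mathcal X_1\setminus\{y\}$ is a *trap for $y$* if:

- **(T1)** $B\cap\mathcal X_0\neq\varnothing$;
- **(T2)** $F_1(x,u)\cap(B\cup\{y\})\ne\varnothing$ for all $x\in B$ and $u\in\mathcal U_{\mathcal S_1}(x)$;
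- **(T3)** if $x\in B^\omega$ and, for every $t$, either $x(t+1)$ or $y$ is a successor of $x(t)$, then $x$ does not satisfy $W$. △

Intuitively, the disturbance can make $y$ the only way out of $B$. The abstraction must then be able to notice that $y$ has been reached.

**Lemma 1.** *Suppose that an abstraction with a $k$-state interface solves the control problem, and let $B$ be a trap for $y$. Then there is an $i$ such that $\pi_i(y)$ is defined and $\pi_i(y)\notin\pi_i(B)$.*

**Proof.** Suppose not. We construct $x(t)\in B$ and $i(t)$ such that $q(t)=\pi_{i(t)}(x(t))$ is a run of a winning controller. By (T1), we can choose $x(0)\in B\cap\mathcal X_0$ and $i(0)$ such that $q(0)$ is winning.

At time $t$, the controller chooses $u_2$, and Definition 7 provides $u_1$ and $i(t+1)$. By (T2), there is $x^+\in F_1(x(t),u_1)\cap(B\cup\{y\})$. By (2), the state $q(t+1)=\pi_{i(t+1)}(x^+)$ is defined and continues the run. If $x^+\in B$, set $x(t+1)=x^+$. If $x^+=y$, our supposition provides $x(t+1)\in B$ with the same image under $\pi_{i(t+1)}$.

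The sequence $x$ is related to the run $q$, so it satisfies $W$. This contradicts (T3). ∎

**Lemma 2.** *Identify $Y=[0;N-1]^m$ with a subset of $\mathcal X_1$. Suppose that, for all $y\in Y$ and $j\in[1;m]$, some trap for $y$ contains the cone*
$$Y_j(y)=\{x\in Y\setminus\{y\}\mid x_j-y_j=\|x-y\|_\infty\}.$$
*Then every abstraction with a $k$-state interface that solves the problem has size at least $N^r/\big(k\binom mr\big)$.*

**Proof.** For each $y$ and $j$, Lemma 1 gives an index $i$ such that
$$\pi_i(y)\text{ is defined and }\pi_i(y)\notin\pi_i(Y_j(y)).\tag{4}$$
For each $y$, some index serves at least $r$ values of $j$. Hence there are an index $i$, a set $J\subseteq[1;m]$ with $|J|=r$, and a set $Y'\subseteq Y$ with $|Y'|\ge N^m/\big(k\binom mr\big)$, such that (4) holds for all $y\in Y'$ and $j\in J$.

Fixing the coordinates outside $J$ divides $Y$ into $N^{m-r}$ slices. One slice contains at least $N^r/\big(k\binom mr\big)$ points of $Y'$. For two distinct such points, the sup-norm distance is attained at some $j\in J$. After possibly exchanging them, they satisfy $x\in Y_j(y)$, so $\pi_i(x)\neq\pi_i(y)$ by (4). Thus $\pi_i$ is injective on these points. ∎

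### 5.2 A system of competing counters

We prove Theorem 3. Let $N=\lfloor n/(2m)\rfloor-1\ge1$ and $\bar x=(N,\dots,N)$. The construction uses the following data, chosen below for each specification:

- a set $V$ of at most $2m-2$ labeled *exits*, each of which is either *returning* or *absorbing*;
- for each $j\in[1;m]$, a label $D_j$ and sets $E_j,P_j\subseteq V$ such that
$$P_j\cap E_{j'}\ne\varnothing\qquad\text{whenever }j\neq j'.\tag{5}$$

**The plant.** Its states are the *counter states* $x\in[0;N]^m$, labeled $\varnothing$; the *waiting states* $c_{j,t}$ for $j\in[1;m]$ and $t\in[0;N-1]$, labeled $D_j$; and the exits. Its inputs are $1,\dots,m$, and $\mathcal X_0=\{\bar x\}$. At a counter state,
$$F_1(x,j)=\begin{cases}E_j\cup\{c_{j,x_j-1}\}&\text{if }x_j\ge1,\\ E_j&\text{if }x_j=0.\end{cases}$$
Under every input, the successors of $c_{j,t}$ are the states of the slab
$$H_{j,t}=\{x\in[0;N]^m\mid x_j=t\}.$$
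Under every input, a returning exit leads to $\bar x$ and an absorbing exit leads to itself.

Input $j$ thus requests an exit in $E_j$. The disturbance may postpone it by decrementing counter $j$, and it then sets the other counters as it likes.

**A small ASR abstraction.** Take as cells the slabs $H_{j,t}$ and the singletons of $\bar x$, of the waiting states and of the exits. The state $\bar x$ and the exits keep their transitions. The only abstract successor of $c_{j,t}$ is $H_{j,t}$. At $H_{j,t}$ only input $j$ is available, and its successor set is $F_1(x,j)$, which is the same for all $x\in H_{j,t}$.

Condition (1) holds, and the size is at most $2mN+2m-1\le n$. If the controller chooses $j$ at $\bar x$, the run shows finitely many labels $\varnothing$ or $D_j$ and then reaches an exit in $E_j$. We call this a *round of type $j$*.

**The traps.** For $y\in[0;N-1]^m$ and $j\in[1;m]$, let
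$$B=\{x\in[0;N]^m\mid x_j>y_j\}\ \cup\ \{c_{j,t}\mid t\ge y_j\}\ \cup\ P_j.$$
This set contains $\bar x$ and $Y_j(y)$, and it does not contain $y$. We check (T2).

- From a counter state in $B$, input $j$ allows $c_{j,x_j-1}\in B$. Any other input allows an exit in $P_j$, by (5).
- From $c_{j,t}\in B$, the state $y$ is a successor if $t=y_j$. Otherwise all successors lie in $B$.
- An exit in $P_j$ leads to $\bar x$ or to itself.

Only waiting states have $y$ as a successor. In a sequence as in (T3), every counter state and every exit is therefore followed by one of its true successors.

By Lemma 2, it remains to choose the data so that the small abstraction solves the problem and (T3) holds.

**Generalized reachability.** Enumerate the proper subsets of $C$ as $S_1,\dots,S_m$. For each $\alpha\in C$, create a returning exit $a_\alpha$ labeled $\{\alpha\}$ and an absorbing exit $b_\alpha$ labeled $C\setminus\{\alpha\}$. Since $p\ge2$, we have $|V|=2p\le2m-2$. Set
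$$D_j=\varnothing,\qquad E_j=\{a_\alpha\mid\alpha\notin S_j\}\cup\{b_\alpha\mid\alpha\in S_j\},\qquad P_j=V\setminus E_j.$$
The sets $E_j$ are distinct and have equal cardinality, which gives (5).

At $\bar x$, the controller chooses the $j$ for which $S_j$ is the set of propositions seen so far, and any $j$ once all have been seen. Until then, each round either shows a new proposition and returns, or shows all the missing ones. The abstraction therefore solves the problem.

Now take a sequence as in (T3). Before it visits an absorbing exit, it shows only propositions of $S_j\neq C$. If it visits $b_\alpha\in P_j$, then $\alpha\notin S_j$ and the sequence stays there, so $\alpha$ never occurs. Hence (T3) holds.

**Muller specifications.** Given $A\subseteq C$ with $m(A)\ge2$, descend to a child with the same value of $m$ for as long as one exists. Call the last set $A^*$. It has children, and none of them has its value. It is therefore accepting, and it has at least two children, whose values sum to $m(A)$.

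Build a tree whose root is labeled $C$. A node labeled $A$ is a leaf if $m(A)=1$. Otherwise it has one child node for each child of $A^*$, labeled by that set. By induction, the tree has $m$ leaves, which we number $1,\dots,m$. Every inner node has at least two children, so there are at most $2m-2$ non-root nodes. Their labels are rejecting and decrease along each branch.

Let $V$ be the set of non-root nodes, all returning, and let $D_j$ be the label of leaf $j$. Let $P_j$ be the set of non-root nodes on the branch to $j$, including $j$, and let $E_j$ be the set of their siblings. For $j\neq j'$, consider the last common ancestor of the two leaves. Its child in the direction of $j$ lies in $P_j\cap E_{j'}$, which gives (5).

In a sequence as in (T3), no two consecutive terms are counter states. Infinitely many terms therefore carry the label of a node of $P_j$, and the others carry $\varnothing$. The labels of $P_j$ form a chain of rejecting sets, so $\mathrm{Inf}$ is one of them. This proves (T3).

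The abstract controller follows the standard round-robin rule on the tree. It keeps at each inner node a pointer to one of its children. At $\bar x$, it follows the pointers from the root to a leaf $j$ and plays a round of type $j$. If the round ends at the exit $v$, it advances the pointer of the parent of $v$ cyclically.

Consider a run, and let $\nu$ be a node of least depth whose pointer moves infinitely often. Let $A$ be its label. The pointers of the strict ancestors of $\nu$ eventually stop moving. They then lead to $\nu$, because a pointer moves only when its node is on the selected branch. From that time on, all selected leaves and all exits are strict descendants of $\nu$. Hence $\mathrm{Inf}\subseteq A^*$.

Let $v'$ be any child of $\nu$. The pointer of $\nu$ leaves $v'$ infinitely often, each time because the exit is a sibling of $v'$. Siblings have incomparable labels, so $\mathrm{Inf}\not\subseteq\lambda(v')$. Thus $\mathrm{Inf}$ is a subset of $A^*$ that lies in no maximal rejecting subset of $A^*$, and it is accepting. This completes the proof of Theorem 3. ∎

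### 5.3 The linear system

We prove Theorem 4. The specification is a Muller specification in which only the full set of $d$ propositions is accepting, so $m=d$.

**Statement 1.** Let $T=\lceil\tau^{-1}\ln8\rceil$. For $j\in[1;d]$ and $t\in[0;T]$, give the abstract state $(j,t)$ the cell
$$\{x\in\mathcal X_1\mid x_j\ge1-(1-\tau)^t\}.$$
Use a single abstract input, with transitions $(j,t)\to(j,t+1)$ for $t<T$ and $(j,T)\to(j+1,0)$, where $j$ is taken cyclically. The concrete input $u=e_j$, the $j$th unit vector, gives $x_j^+\ge(1-\tau)x_j+\tau$. The cells with $t=0$ equal $\mathcal X_1$. Hence (1) holds, and the abstraction is deterministic.

Since $(1-\tau)^T<1/8$, the cell of $(j,T)$ lies in $\{x_j>7/8\}$. The run visits each such cell infinitely often, so the abstraction solves the problem.

**Statement 2.** Let $N=\lfloor1/(16\tau)\rfloor+1$. Embed $[0;N-1]^d$ in $[3/4,7/8]^d$ by the map $\ell\mapsto\frac78\mathbf 1-2\tau\ell$. Fix a point $y$ of the image and an index $j$. Write $g(x)=y_j-x_j$ and define
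$$B=\{x\in\mathcal X_1\mid g(x)\ge\tau,\ \ |x_i-y_i|\le2(g(x)-\tau)\text{ for all }i\ne j\}.$$

A point $x$ of the embedded cone satisfies $g(x)=\|x-y\|_\infty\ge2\tau$. Then $g(x)\le2(g(x)-\tau)$, so $x\in B$. We have $y\notin B$. We also have $0\in B$, because $2(y_j-\tau)\ge5/4$, which gives (T1). No state of $B$ has $x_j>7/8$, which gives (T3).

To prove (T2), take $x\in B$ and an input $u$. Set $z=(1-\tau)x+\tau u$, so that $F_1(x,u)=z+[0,2\tau]^d$. Then
$$g(z)=(1-\tau)g(x)+\tau(y_j-u_j)\ge\tau\left(1-\tau-\tfrac14\right)>0.$$
Let
$$b=2(g(z)-\tau)=2(1-\tau)(g(x)-\tau)+2\tau(y_j-u_j-\tau).$$
For $i\neq j$, we have $z_i-y_i=(1-\tau)(x_i-y_i)+\tau(u_i-y_i)$. Using $x\in B$, $u\ge0$ and $u_i+u_j\le1$, we obtain
$$\begin{aligned}z_i-y_i-b&\le\tau(u_i+2u_j-y_i-2y_j+2\tau)\le\tau\left(2-\tfrac94+\tfrac14\right)=0,\\ z_i+2\tau-y_i+b&\ge\tau(2+u_i-2u_j-y_i+2y_j-2\tau)\ge\tau\left(-\tfrac78+\tfrac32-\tfrac14\right)>0.\end{aligned}$$
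The possible values of $x_i^+-y_i$ thus form an interval $I_i$ whose left end is at most $b$ and whose right end is at least $-b$. There are two cases.

- If $b\ge0$, each $I_i$ meets $[-b,b]$. Choosing such values, together with $x_j^+=z_j$, gives a successor in $B$.
- If $b<0$, each $I_i$ contains $0$. Moreover $0<y_j-z_j<\tau$, so $y\in F_1(x,u)$.

Hence $B$ is a trap for $y$, and Lemma 2 gives the bound.

**Statement 3.** The lower bound is statement 2. The upper bound follows from statement 1 and Theorems 1 and 2. ∎

## 6 Conclusion

The choice of a simulation relation affects both the control architecture and the size of the smallest abstraction that solves a problem. For Muller and generalized reachability specifications of memory $m\ge2$, we showed that restricting the interface to $k$ states raises this size, in the worst case, to the power $\lceil m/k\rceil$. No construction of MCR abstractions can therefore guarantee a smaller order than $n^m$, while an interface with $m$ states reduces the loss to a constant factor.

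Two questions remain. First, our lower bounds use disturbances, and we do not know the price for deterministic plants. Second, Theorem 2 is not tight for every $\omega$-regular specification. For a deterministic safety automaton, one can group the concrete states by their label and by the automaton states from which they can be kept safe, and the resulting size does not depend on $n$. Determining the exponent for an arbitrary $\omega$-regular specification is left open.

## A Proof of Theorem 2

Let $(\mathcal S_2,R)$ be an ASR abstraction of size at most $n$ that solves the problem. Let $Q$ be the state set of the automaton and $s_0$ the initial state used by its resolver. We first treat the case $|Q|=m$, in which no sink is left uncounted.

**A finite game.** Write $\theta(x)=(\lambda(x),R(x))$. This map takes finitely many values. Two players, Eve and Adam, repeat the following moves.

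1. At $(a,Z,s)$, where $(a,Z)\in\theta(\mathcal X_1)$ and $s\in Q$, Eve chooses $q\in Z$ and moves to $(a,q,s)$.
2. At $(a,q,s)$, she chooses a non-empty set $M$ of the form $F_2(q,u_2)$ and an automaton transition $s\xrightarrow{a}s'$. She moves to $(M,s')$.
3. At $(M,s')$, Adam chooses $x\in R^{-1}(M)$ and moves to $(\theta(x),s')$.

Adam always has a move, by (1). Eve wins if she can always move and her transitions satisfy the Rabin condition.

Eve wins from $(\theta(x),s_0)$ for every $x\in\mathcal X_0$. She first chooses a winning state in $R(x)$. Afterwards she chooses $q\in Z\cap M$, where $M$ is the set from the preceding turn. This intersection is non-empty by the rule for Adam's move. She takes $u_2$ from the winning abstract controller and the transitions from the resolver. The states $q$ form a run of that controller, and each letter $a$ labels a state in the cell of $q$. By Definition 6, the word belongs to $W$, so the resolver's run is accepting.

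By Theorem 1, Eve has a positional strategy $\sigma$ that wins from all her winning positions. Plays that start in a winning position and follow $\sigma$ visit only winning positions. Let $f_s(x)\in R(x)$ be the choice of $\sigma$ at $(\theta(x),s)$ if that position is winning, and let $f_s(x)=\bot$ otherwise.

**The new abstraction.** Divide $Q$ into groups $G_1,\dots,G_k$ of at most $r$ states each, allowing empty groups. Define
$$\pi_i(x)=\big(i,\ \lambda(x),\ (f_s(x))_{s\in G_i}\big).$$
The new system $\mathcal S_3$ has the values of these maps as states. There are at most $k|\Gamma|(n+1)^r$ of them. Its input set is $Q$.

At $z=(i,a,(q_s)_{s\in G_i})$, the input $s$ is available exactly when $s\in G_i$ and $q_s\ne\bot$. In that case $(a,q_s,s)$ is a winning position. Let $M$ and $s\xrightarrow{a}s'$ be the choice of $\sigma$ there, let $i^+$ be the index of the group containing $s'$, and set
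$$F_3(z,s)=\pi_{i^+}(R^{-1}(M)).$$
If $\pi_i(x)=z$, then $q_s\in R(x)$. By (1), some available $u_1$ satisfies $F_1(x,u_1)\subseteq R^{-1}(M)$. Hence (2) holds, and the maps $\pi_i$ form a $k$-state interface.

**The new controller.** The controller stores an automaton state $s$, initially $s_0$. It applies the input $s$ and updates its memory to the state $s'$ above. For $x(0)\in\mathcal X_0$, start it at $z(0)=\pi_{i(0)}(x(0))$, where $s_0\in G_{i(0)}$.

Consider any run. By the definition of $F_3$, each $z(t+1)$ equals $\pi_{i(t+1)}(x(t+1))$ for some $x(t+1)\in R^{-1}(M(t))$. This is a legal move for Adam. By induction, the positions $(\theta(x(t)),s(t))$ lie on a play that follows $\sigma$ from a winning position. Thus $f_{s(t)}(x(t))\neq\bot$, so the controller never blocks, and the labels $\lambda(x(t))$ form a word of $W$. Labels are constant on the new cells, so every sequence related to the run satisfies $W$.

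**An accepting sink.** Suppose that $Q$ also contains an uncounted accepting sink $\top$. Add $\top$ to $G_1$ and let $K=\{x\mid f_\top(x)\neq\bot\}$. In $\pi_1(x)$, replace $f_\top(x)$ by a single bit recording whether $x\in K$. This at most doubles the bound on the number of states.

For $x\in K$, the set $M$ chosen by $\sigma$ after $(\theta(x),\top)$ satisfies $R^{-1}(M)\subseteq K$. By (1), some available input therefore keeps all successors of $x$ in $K$. Make the input $\top$ available on $\pi_1(K)$, with successor set $\pi_1(K)$ and $i^+=1$. Then (2) still holds.

Runs in which the controller's memory never reaches $\top$ are treated as before. If it first reaches $\top$ at time $t$, the same induction gives $z(t)\in\pi_1(K)$. The controller then never blocks, and every continuation of the word is accepted. ∎
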